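# A nearly logarithmic integrality gap for the symmetric quadratic traveling salesman problem with metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric quadratic traveling salesman problem (SQTSP) with nonnegative costs that satisfy the triangle inequality $q_{ijl}\le q_{ijk}+q_{jkl}$. This covers distances, turning angles in any dimension, numbers of bends, and their nonnegative combinations. We give a polynomially separable family of lifted subtour elimination constraints that contains a facet class of Fischer and Fischer. A deterministic polynomial-time algorithm rounds the resulting linear relaxation to a tour and loses a factor $O(\log n\,(\log\log n)^2)$. This is best possible up to the factor $(\log\log n)^2$: the integrality gap is $\Omega(\log n)$, and no polynomial-time algorithm has ratio $o(\log n)$ unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$. Without the lifted constraints the gap is infinite, even if all inequalities of the linear traveling salesman polytope are imposed.

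**Keywords:** quadratic traveling salesman problem, lifting, integrality gap, approximation algorithms

**MSC:** 90C57, 90C27, 68W25

## 1 Introduction

For the symmetric traveling salesman problem (STSP) with metric costs, the subtour elimination constraints determine the optimal value within a factor $3/2$ [17]. In the symmetric *quadratic* traveling salesman problem (SQTSP) a tour pays for every three consecutive nodes. Costs of this kind were studied by Jäger and Molitor [11], and the polyhedral theory of the symmetric problem begins with Fischer and Helmberg [5]. Examples are turning angles [1], combinations of angles and distances [15], and reload costs [2].

Let $V$ be a set of $n\ge5$ nodes. A *2-edge* $ijk=kji$ consists of three distinct nodes and has a rational cost $q_{ijk}\ge0$. With variables $x_{ij}$ for the edges and $y_{ijk}$ for the 2-edges, every tour satisfies

$$\sum_{j}x_{ij}=2,\qquad i\in V,\tag{1}$$

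$$x_{ij}=\sum_k y_{ijk}=\sum_k y_{kij},\qquad i\ne j.\tag{2}$$

Fischer and Helmberg [5] strengthen inequalities of the STSP by adding $y$-variables. Fischer and Fischer [4] admit a second type of 2-edge and lift all clique tree inequalities. For a partition $V=I\,\dot\cup\,S_1\,\dot\cup\,S_2$ and $t\in I$ they obtain, in particular, the lifted subtour elimination constraint

$$\sum_{ij:\ i,j\in I}x_{ij}+\sum_{ikj:\ i,j\in I,\ k\in S_1}y_{ikj}+\sum_{kil:\ i\in I\setminus\{t\},\ k,l\in S_2}y_{kil}\le|I|-1.\tag{3}$$

They show that it defines a facet if $S_1\neq\emptyset$ and $|S_2|>|I|\ge3$.

These results concern validity and dimension. Our aim is to find out what lifting guarantees for the value of the relaxation. As for the STSP, this requires a triangle inequality. We call $q$ *metric* if

$$q_{ijl}\le q_{ijk}+q_{jkl}\qquad\text{for all distinct }i,j,k,l\in V.\tag{4}$$

The following costs are metric.

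- The costs $q_{ijk}=(c_{ij}+c_{jk})/2$ for a metric $c$. This is the metric STSP.
- Turning angles of distinct points in a Euclidean space of any dimension. Indeed, the angle between $k-j$ and $l-j$ is at most the angle between $k-j$ and $l-k$.
- *Line costs.* We are given subsets of $V$, called lines, any two of which share at most one node. Then $q_{ijk}=0$ if $i,j,k$ lie on a common line, and $q_{ijk}=1$ otherwise. These costs count bends, or changes between transport lines.

Nonnegative combinations and maxima of metric costs are metric as well.

We embed (3) in a polynomially separable family of inequalities. For all metric costs we round the corresponding relaxation with a loss of $O(\log n\,(\log\log n)^2)$ (Theorem 10). We also show that a logarithmic loss is unavoidable, and that the unlifted relaxation has no finite gap (Theorem 12).

The closest earlier guarantee is the $O(\log n)$-approximation of Aggarwal et al. [1] for turning angles alone. It is slightly better than our bound in that special case. Few other approximation results are known for the SQTSP, see [15], and we know of no upper bound on the integrality gap for general metric costs.

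By Lemma 2 below, the metric SQTSP reduces with a constant loss to the group asymmetric TSP with $n$ groups. The recent ratio for that problem in [8, Corollary 9] would give $O(\log^2n)$; see also [7, 16]. General group problems cannot be approximated within $\log^{2-\varepsilon}n$ unless NP has quasi-polynomial Las Vegas algorithms [9]. We get below this barrier by using that two cheap closed walks with *two* common nodes can be joined cheaply.

Section 2 introduces the relaxation, Section 3 rounds it, and Section 4 gives the lower bounds. The construction that starts the rounding is in the Appendix. We make no attempt to keep constants small.

## 2 Lifted subtour elimination constraints and metric costs

An *arc* is an ordered pair of distinct nodes. Let $V^{(2)}$ be the set of arcs and $A_t$ the set of arcs with tail $t$. Let $D$ be the digraph with vertex set $V^{(2)}$ that has an edge of cost $q_{ijk}$ from $(i,j)$ to $(j,k)$ for all distinct $i,j,k$. Put $\bar x_{(i,j)}=x_{ij}/2$, and let $\bar y$ have the value $y_{ijk}/2$ on this edge. By (1) and (2), $\bar y$ is a circulation in $D$ that sends $\bar x_a$ through each vertex $a$, and $\bar x(A_t)=1$. We write $\delta^+(A)$ for the set of edges of $D$ leaving $A$.

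**Definition 1** *The* lifted relaxation *minimizes $\sum q_{ijk}y_{ijk}$ subject to $x,y\ge0$, (1), (2) and*

$$\bar y(\delta^+(A))\ \ge\ \bar x(A\cap A_t)-\bar x(A\cap A_u),\qquad A\subseteq V^{(2)},\ t,u\in V.\tag{5}$$

*Its optimal value is denoted by $L$.*

Suppose that an oriented tour leaves $t$ by an arc in $A$ and leaves $u$ by an arc outside $A$. Then it uses an edge of $\delta^+(A)$. Averaging over both orientations shows that (5) is valid. For fixed $t,u$, separating (5) is a minimum cut problem, so the relaxation can be solved in polynomial time.

The sets $A=\bigcup_{i\in S}A_i$ give the ordinary subtour elimination constraints. To obtain (3), take $u\in S_2$ and

$$A=A_t\cup\{(i,j): i,j\in I\cup S_1,\ \{i,j\}\cap I\ne\emptyset\}.$$

The right-hand side of (5) is then 1. If node sets stand for summation over their elements, the left-hand side is

$$\bar y(I\cup S_1,\,I\setminus\{t\},\,S_2)+\bar y(I,\,S_1,\,V\setminus I)+\bar x(t,S_2).$$

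Since $\bar x(I,V)=|I|$, this equals $|I|$ minus the left-hand side of (3).

From now on $q$ is metric. It is convenient to allow U-turns, at the cost

$$q_{iji}:=\min_{w\notin\{i,j\}}(2q_{ijw}+q_{jwi}).$$

A *walk* $X$ is a sequence of at least two nodes in which neighbours are distinct. Its cost $q(X)$ is the sum over all three consecutive nodes. A *closed walk* is a cyclic sequence of this kind. Reversal preserves the cost. Two closed walks through a common arc can be *glued* at that arc into one closed walk, whose cost is the sum of their costs.

**Lemma 2** *Let $i,j,l$ with $i\ne j\ne l$ occur in this order in a walk $X$. Then $q_{ijl}\le q(X)$ if $i\ne l$, and $q_{ijl}\le3q(X)$ if $i=l$.*

**Proof.** We first extend (4) to every walk $ijkl$ in which $i,j,l$ are distinct. The only new case is $k=i$. Let $w$ attain the minimum in the definition of $q_{iji}$. If $w=l$, the inequality is trivial. Otherwise (4) and its mirror image give

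$$q_{ijl}\le q_{ijw}+q_{jwl}\le q_{ijw}+q_{jwi}+q_{wil}\le q_{ijw}+q_{jwi}+q_{wji}+q_{jil}=q_{iji}+q_{jil}.$$

After shortening $X$ we have $X=v_0\dots v_m$ with $v_0=i$, $v_p=j$ and $v_m=l$, where $i\notin\{v_1,\dots,v_p\}$ and $l\notin\{v_p,\dots,v_{m-1}\}$. Let $c_e$ be the cost paid at $v_e$. Downward induction on $e$ with the extended inequality gives the first line below. The second line is its mirror image.

$$q_{v_{e-1}v_e\,l}\le c_e+\dots+c_{m-1}\qquad(p\le e<m,\ v_{e-1}\ne l),$$

$$q_{i\,v_ev_{e+1}}\le c_1+\dots+c_e\qquad(0<e\le p,\ v_{e+1}\ne i).$$

Let $i\ne l$, and suppose that $v_{p-1}\ne l$. For $p=1$ the first line is the claim. For $p>1$ apply both lines to $q_{ijl}\le q_{i\,v_{p-1}j}+q_{v_{p-1}j\,l}$. The case $v_{p+1}\ne i$ is symmetric. In the remaining case $c_p=q_{lji}=q_{ijl}$.

Let $i=l$. We may assume $m>2$, so $X$ has an inner node $w\notin\{i,j\}$. Then $i,j,w,i$ occur in this order in $X$ or in its reverse. By the first part, $q_{ijw}$ and $q_{jwi}$ are at most $q(X)$. $\square$

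In particular, $q_{ijl}\le3q(K)$ whenever the nodes $i\neq j\neq l$ lie on a closed walk $K$.

For arcs $a,b$ let $d(a,b)$ be the least cost of a closed walk that contains both. It can be computed by shortest paths. The value $d(a,a)$ may be positive, and we have

$$d(a,a)\le d(a,b)=d(b,a)\le d(a,a')+d(a',b).$$

**Lemma 3**

*a) If a closed walk $K$ contains an arc $a$ and nodes $i\ne j$, then $d(a,(i,j))\le12q(K)$.*

*b) If a walk $X$ has first arc $a$ and last arc $b$, then $d(a,b)\le2q(X)+3d(a,a)+3d(b,b)$.*

*c) All costs $q_{ijl}$, including U-turns, are at most $6L$. All values of $d$ are at most $24L$.*

**Proof.** a) Let $a=(k,l)$. Take the cyclic sequence $klij$ and identify equal neighbours. It has at most four cost terms, each at most $3q(K)$.

b) Traverse $X$ forth and back. The two U-turns cost at most $3d(a,a)$ and $3d(b,b)$.

c) Take an optimal solution of the relaxation, and let $t\ne u$. By (5) and the max-flow min-cut theorem, there is a flow bounded by $\bar y$ with supply $\bar x_a$ at each $a\in A_t$ and demand $\bar x_a$ at each $a\in A_u$. It costs at most $L$. Decompose the flows for $(t,u)=(i,j)$ and $(t,u)=(j,l)$ into paths, and average over $a\in A_j$ with weights $\bar x_a$. This gives a walk of cost at most $2L$ that starts in $A_i$, passes through some $a\in A_j$ and ends in $A_l$. Now use Lemma 2. The bound on $d$ follows as in a). $\square$

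If $L=0$, every tour has cost zero. So we assume $L>0$.

## 3 The new rounding approach

We build the tour greedily. Let $U\subseteq V$ be the set of nodes not yet visited, and let $m=|U|$. We look for a closed walk whose cost per visited node of $U$ is not much larger than $L/m$.

To find it, we start with many small closed walks and merge them in rounds. The danger is that merged walks visit the same nodes. Walks with two common nodes are close to each other, and (5) will let us send most such pairs to different groups. Any other two walks share at most one node, so merging $s$ of them loses little if they have about $s^2$ nodes each. The sizes therefore grow doubly exponentially, and $O(\log\log n)$ rounds suffice.

All implied constants are absolute. "Compute" means compute in deterministic polynomial time. We use two known results on an Eulerian digraph, in which $\lambda(v,w)$ denotes the maximum number of edge-disjoint paths from $v$ to $w$.

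- *Splitting off* (Frank [6], Jackson [10]). The edges entering a vertex can be paired with the edges leaving it so that replacing each pair by one edge preserves $\lambda$ between all other vertices. Such pairs can be found one at a time by maximum flow computations.
- *Arborescence packing* (Bang-Jensen, Frank and Jackson [3], with an algorithm in Post and Swamy [13]). For any root $0$ one can compute edge-disjoint arborescences rooted at $0$, not necessarily spanning, such that each other vertex $v$ lies in $\lambda(0,v)$ of them.

Fix an optimal solution of the relaxation, and put

$$N=6n^5,\qquad \Lambda=2NL.$$

Decompose $\bar y$ into at most $n^3$ cycles of $D$, multiply their weights by $N$ and round up. We obtain a multiset $\mathcal E$ of closed walks that uses every edge $e$ of $D$ at least $N\bar y_e$ times. By Lemma 3c) its total cost is at most $NL+n^3\cdot n^2\cdot6L=\Lambda$.

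For each arc $a$ with tail in $U$, mark $\lfloor N\bar x_a\rfloor$ of its occurrences in $\mathcal E$. These occurrences are the *tokens*, and the tail of $a$ is their *label*. Each node of $U$ labels between $N/2$ and $N$ tokens. In an expression such as $d(a,b)$, a token stands for its arc.

The first lemma extracts the connectivity that (5) provides.

**Lemma 4** *Let $Z_1,\dots,Z_p$ be nonempty sets of tokens such that the tokens within each set have the same label. One can compute an Eulerian digraph $F$ on $\{0,1,\dots,p\}$ without loops that has the following properties.*

*a) Vertex $0$ has out-degree at most $2N$. Each $c\ne0$ has out-degree $|Z_c|=\lambda(0,c)$.*

*b) Each edge $(c,c')$ with $c,c'\ne0$ is represented by a walk from a token of $Z_c$ to a token of $Z_{c'}$. Each token of $Z_c$ is used for at most one edge leaving $c$ and at most one edge entering $c$. These walks have total cost at most $\Lambda$.*

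**Proof.** Regard $\mathcal E$ as an Eulerian digraph on $V^{(2)}$, and fix $u\in V$. Join a new vertex $0$ to each $a\in A_u$ by $\lceil N\bar x_a\rceil$ edges in each direction. For every token of $Z_c$, join a new vertex $c$ to the arc of this token by one edge in each direction.

Consider a vertex set that contains $c$ but not $0$, and let $A$ be its intersection with $V^{(2)}$. Let $t$ be the label of $Z_c$, and let $z$ be the number of tokens of $Z_c$ outside $A$. By (5), the number of edges leaving the set is at least

$$z+N\bar y(\delta^+(A))+N\bar x(A\cap A_u)\ \ge\ z+N\bar x(A\cap A_t)\ \ge\ |Z_c|.$$

Equally many edges enter the set. Hence $\lambda(0,c)=|Z_c|$.

Split off all vertices of $V^{(2)}$ and discard loops. No loop arises at $c\ne0$, because its in-degree equals $\lambda(0,c)$. The remaining edges correspond to edge-disjoint trails with inner vertices in $V^{(2)}$. This gives b). $\square$

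Next we describe the objects that are merged. Put $\Gamma=2^9$.

**Definition 5** *A* piece *$P$ consists of*

*(i) a nonempty set of tokens with pairwise distinct labels, which form the set $S_P$,*

*(ii) a closed walk $K_P$ that visits $S_P$, and an arc $b_P$ of $K_P$, the* base,

*(iii) a* radius *$r_P>0$ with $d(b_P,a)\le r_P$ for all tokens $a$ of $P$.*

*The piece is* rigid *if $\max\{q_{iji},q_{jij}\}>6r_P/\Gamma$ for all distinct $i,j\in S_P$. Two pieces* overlap *if they have at least two common labels.*

*An* $r$-system *is a set of pieces with disjoint token sets and radii in $\{r,\Gamma r,\Gamma^2r,\dots\}$, such that the pieces of radius greater than $r$ are rigid and their radii sum to at most $2000\Lambda$. We write $W$ for its number of pieces, $M=\sum_P|S_P|$ for its* mass *and $\omega=\sum_Pq(K_P)$ for its* cost.

Rigid pieces arise where U-turns are expensive, so that even short walks cannot be closed cheaply. The next lemma shows that they cannot overlap pieces of smaller radius.

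**Lemma 6** *Overlapping pieces $P,Q$ of an $r$-system satisfy $r_P=r_Q$ and $d(b_P,b_Q)\le48r_P$.*

**Proof.** Let $i\ne j$ be common labels. By gluing, $b_P$, $i$ and $j$ lie on a closed walk of cost at most $2r_P$. So $q_{iji},q_{jij}\le6r_P$, and $d(b_P,(i,j))\le24r_P$ by Lemma 3a). If $r_Q>r_P$, then $Q$ is rigid and $r_Q\ge\Gamma r_P$, a contradiction. The same holds with $P$ and $Q$ exchanged, and both claims follow. $\square$

We come to the merging step. Its choice of centres follows the clustering idea from facility location [14]. Its placement rule plays the part that random sampling has in group Steiner rounding [7].

**Lemma 7** *There is a constant $\gamma$ with the following property. Given an $r$-system, integers $s,h\ge1$ of polynomially bounded value and $r'\in\{\Gamma r,\Gamma^2r,\dots\}$, one can compute an $r'$-system with*

$$W'\le \frac Ws+2hN+\frac{\gamma h\Lambda}{r'},\tag{6}$$

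$$\omega'\le\omega+\gamma(h\Lambda+Wr),\tag{7}$$

$$M\ \ge\ M'\ \ge\ M-\frac Mh-sW.\tag{8}$$

*If every given piece has radius $r$ and exactly two tokens, and $h\ge3$, then also $M'\ge W/\sqrt s$.*

**Proof.** The pieces of radius at least $r'$ stay unchanged. There are at most $2000\Lambda/r'$ of them. We call the other pieces *active*. Their radii are at most $r'/\Gamma$.

1) *Centres.* For an active piece $P$, let $\mathcal N(P)$ consist of $P$ and the pieces that overlap it. Put

$$z_P=\max_{t\in S_P}|\{Q\in\mathcal N(P):t\in S_Q\}|.$$

Process the active pieces in nonincreasing order of $z_P$. If there already is a centre $C$ with $r_C=r_P$ and $d(b_P,b_C)\le208r_P$, assign $P$ to it. Otherwise make $P$ a centre and assign it to itself. In both cases the centre $C$ of $P$ satisfies $z_C\ge z_P$ and $d(b_P,b_C)\le208r_P$.

By Lemma 6, all pieces in $\mathcal N(C)$ have radius $r_C$, and the sets $\mathcal N(C)$ of different centres are disjoint. Hence

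$$\sum_{C\text{ centre},\ r_C>r}z_Cr_C\le2000\Lambda.\tag{9}$$

2) *Trees.* For each centre $C$ choose a label that attains $z_C$. Let $Z_C$ consist of the $z_C$ tokens with this label in the pieces of $\mathcal N(C)$. Each $a\in Z_C$ satisfies $d(b_C,a)\le49r_C$ and $d(a,a)\le r_C$.

Apply Lemma 4 to these sets, and give an edge $(C,C')$ of $F$ the length $d(b_C,b_{C'})$. If $X$ is the walk that represents it, Lemma 3b) yields

$$d(b_C,b_{C'})\le2q(X)+52(r_C+r_{C'}).$$

If both radii equal $r$, the left-hand side exceeds $208r$, so it is at most $4q(X)$. Otherwise we charge the last term to an end of larger radius. A centre $C$ is incident with $2z_C$ edges, so it is charged at most $208z_Cr_C$. By (9), the edges between centres have total length $O(\Lambda)$.

Pack arborescences in $F$ and delete the root from each of them. This leaves at most $2N$ trees of total length $O(\Lambda)$, and each centre $C$ lies in $z_C$ of them. Take $h$ copies of every tree.

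3) *Placement.* We place the active pieces one after another, each on a copy that contains its centre. When $P$ is to be placed, call a label $t\in S_P$ a *conflict* on a copy if this copy already carries a piece that overlaps $P$ and has the label $t$.

There are at most $|S_P|z_P$ conflicts over all copies, and at least $hz_P$ copies contain the centre of $P$. So we can place $P$ on a copy with at most $|S_P|/h$ conflicts.

4) *Blocks.* List the pieces on a copy according to a depth-first order of their centres. The distances between the bases of successive distinct centres sum to at most twice the length of the tree. Cut the list greedily into blocks that have at most $s$ pieces and within which these distances sum to at most $r'/2$.

Every block except the last one of its list either has $s$ pieces, or its distances together with the next one exceed $r'/2$. So the number of blocks is at most $2hN+W/s+O(h\Lambda/r')$.

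Each block becomes one new piece. Its closed walk is glued from

- closed walks that attain the distances between its successive distinct centres,
- for each of its pieces $P$ with centre $C$, a closed walk that attains $d(b_C,b_P)$, and
- the closed walks $K_P$ of its pieces.

Its base is the base of its first centre. For each label we keep the token of the piece that was placed first. The distance from the base to any token is at most $r'/2+209r'/\Gamma\le r'$, so we give the new piece the radius $r'$. Together with the unchanged pieces we obtain an $r'$-system that satisfies (6).

5) *Cost and mass.* The cost grows by at most $O(h\Lambda)+208(Wr+2000\Lambda)$, which gives (7).

A piece $P$ loses at most $|S_P|/h$ tokens to pieces that overlap it. It loses at most one token to each other piece of its block. This gives (8).

Under the additional assumption we have $|S_P|/h<1$, so there are no conflicts. The $j\le s$ pieces of a block then have distinct pairs of labels. Together they have at least $\sqrt j\ge j/\sqrt s$ labels. $\square$

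Estimate (8) is useful only if the average piece is large. The next lemma provides such a start. It is proved in the Appendix.

**Lemma 8** *There is a constant $m_0$ such that for $m\ge m_0$ one can compute an $r$-system with*

$$r=O\Big(\frac{\Lambda}{mN}\Big),\qquad \omega=O(\Lambda),\qquad M=\Omega(mN),\qquad W\le2^{-30}M.$$

Put $H=\lceil\log_{5/4}\log_2n\rceil$.

**Corollary 9** *For every nonempty $U\subseteq V$ one can compute a closed walk $K$ that visits a nonempty set $S\subseteq U$ and satisfies*

$$q(K)+L\le O(H^2)\,L\,\frac{|S|}{|U|}.$$

**Proof.** For $m<m_0$ take a closed walk on two nodes that meets $U$, and use Lemma 3c).

Otherwise start with the system of Lemma 8, and denote its parameters by $r_1,W_1,M_1$. Put

$$h=4H,\qquad s_1=2^{15},\qquad s_{i+1}=\lfloor s_i^{4/3}\rfloor.$$

Then $s_{i+1}\ge32s_i$, $s_{i+1}\ge s_i^{5/4}$ and $s_i^3\ge4s_{i+1}^2$. For a sufficiently large constant $\beta\ge4\Gamma\gamma$, the following holds for $i=1$, and we maintain it:

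$$W_i\le \frac{M_1}{s_i^2},\qquad r_i\le\frac{\beta h\Lambda s_i^2}{M_1}.\tag{10}$$

In round $i$ apply Lemma 7 with $s=s_i$. As the new radius take the smallest $r_{i+1}\in\{\Gamma r_i,\Gamma^2r_i,\dots\}$ with $\gamma h\Lambda/r_{i+1}\le M_1/(4s_{i+1}^2)$. Since $\Gamma s_i^2\le s_{i+1}^2$, the second part of (10) is preserved. By (6),

$$W_{i+1}\le\frac{M_1}{2s_{i+1}^2}+2hN.$$

If the first summand is the larger one, (10) holds again and we continue. Otherwise we stop, with at most $4hN$ pieces. As $M_1\le nN$ and $s_{H+1}\ge n$, we stop after at most $H$ rounds.

By (7) and (10), each round increases the cost by $O(h\Lambda)$. By (8) and (10), round $i$ decreases the mass by at most $M_1/h+M_1/s_i$. These losses sum to at most $M_1/2$. The final system therefore satisfies

$$\sum_P(q(K_P)+L)=O(H^2NL),\qquad\sum_P|S_P|=\Omega(mN).$$

Choose a piece that minimizes $(q(K_P)+L)/|S_P|$. $\square$

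We can now prove the main result.

**Theorem 10** *For every SQTSP instance with nonnegative costs that satisfy (4), a tour of cost*

$$O\big(\log n\,(\log\log n)^2\big)\cdot L$$

*can be computed in deterministic polynomial time. In particular, the integrality gap of the lifted relaxation on these instances is $O(\log n\,(\log\log n)^2)$.*

**Proof.** Start with $U=V$. Apply Corollary 9 and remove $S$ from $U$, until $U$ is empty. The ratios $|S|/|U|$ sum to at most $1+\ln n$. So the closed walks $K_1,\dots,K_p$ that we obtain satisfy

$$\sum_i(q(K_i)+L)=O(H^2\log n)\,L.$$

By Lemma 3c), an arc of $K_i$ and an arc of $K_{i+1}$ lie on a closed walk of cost at most $24L$. Gluing gives a closed walk $K$ through all nodes with $q(K)=O(H^2\log n)\,L$.

Keep one occurrence of each node in $K$. By Lemma 2, each 2-edge of the resulting tour costs at most the part of $K$ between its outer nodes. Every cost term of $K$ belongs to at most two of these parts. So the tour costs at most $2q(K)$. $\square$

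**Remark 11** The proof uses the whole family (5), and it reverses walks. We claim no bound for the subfamily (3) alone or for asymmetric costs.

## 4 Lower bounds

All three lower bounds already hold for line costs.

**Theorem 12** *The following statements hold for the SQTSP with metric costs in $\{0,1\}$.*

*a) For infinitely many $n$ there is an instance in which every tour costs at least $\sqrt n$, while some $(x,y)\ge0$ of cost zero satisfies (1), (2), all valid inequalities of the STSP and the conflicting edges inequalities [4, (7) and (8)].*

*b) For infinitely many $n$ the integrality gap of the lifted relaxation is $\Omega(\log n)$.*

*c) No polynomial-time algorithm has approximation ratio $o(\log n)$ unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$.*

**Proof.** Consider a tour of cost $c$ under line costs, and cut it in front of each node at which it pays. Consecutive 2-edges of cost zero lie on the same line. So every part is a single node or lies on one line. Consequently,

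$$\text{all nodes that lie on lines are covered by at most }\max\{1,c\}\text{ lines.}\tag{11}$$

a) Take an affine plane of prime order $p\ge5$, so that $n=p^2$. By (11), every tour costs at least $p$. Choose a parallel class uniformly at random, and a uniformly random cycle through all points of each of its lines. Let $(x,y)$ be the expected incidence vector. It has cost zero and satisfies (1) and (2).

Each $x_{ij}$ equals $\frac1{p+1}\cdot\frac2{p-1}=\frac2{n-1}$, so $x$ is the average of all tours. In a conflicting edges inequality, two terms with value one would force a node of degree three or a cycle of length at most four. So all our cycle covers satisfy these inequalities.

b) Let $p$ be a large integer. Choose $p^5$ independent, uniformly random $p$-element subsets of $\{1,\dots,p^5\}$. The expected number of pairs of subsets with at least two common elements is at most $p^4/4$.

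Put $\tau=\lfloor p^4(\ln p)/4\rfloor$. A fixed set $J$ of $\tau$ elements is missed by a random subset with probability at least

$$\Big(1-\frac{\tau}{p^5-p}\Big)^p\ge p^{-1/2}.$$

By the Chernoff bound, the probability that fewer than $p^{9/2}/2$ subsets miss $J$ is at most $\exp(-p^{9/2}/8)$. There are only $\exp(O(p^4\ln^2p))$ sets $J$. So there is an outcome in which at most $p^4$ pairs have two or more common elements, while every $J$ is missed by more than $p^4$ subsets. Delete one subset from each such pair.

The remaining subsets are our nodes. For each element of $\{1,\dots,p^5\}$, the nodes that contain it form a line. Two lines share at most one node, every node lies on exactly $p$ lines, and no $\tau$ lines cover all nodes. Add further nodes $w_i,w_i'$, $i=1,\dots,p^4$, that lie on no line. Then $n\le2p^5$, and by (11) every tour costs more than $\tau$.

Fix an order on each line. For lines $B_1,\dots,B_{p^4}$ consider the closed walk

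$$w_1w_1'B_1\,w_2w_2'B_2\dots w_{p^4}w'_{p^4}B_{p^4}.$$

It has no U-turns and costs at most $4p^4$. Let $(x,y)$ be the expected numbers of occurrences of the edges and 2-edges when each $B_i$ is uniformly distributed. No 2-edge of the walk meets two of the segments $B_i$, so $(x,y)$ does not depend on their joint distribution. Every node is visited once in expectation, and (1) and (2) hold.

To verify (5), fix $t\ne u$. Partition the lines into $p$ classes of size $p^4$ such that each class contains exactly one line through $t$ and exactly one through $u$. For an added node this condition is omitted. Choose a class and an order of it uniformly at random. Then each $B_i$ is uniformly distributed, and the closed walk visits $t$ and $u$ exactly once. So it satisfies (5) for $t,u$, by the same argument as a tour.

Hence $L\le4p^4$, and the gap is at least $(\ln p)/16$.

c) Kumar, Arya and Ramesh [12] showed that, under the stated assumption, set cover on $n$ elements has no $o(\log n)$-approximation even if any two sets share at most one element. Regard the sets as lines. A cover by $\tau$ lines gives a tour of cost at most $2\tau$: assign each node to one of these lines and visit the resulting groups in turn. By (11), an $\alpha$-approximate tour thus gives a $2\alpha$-approximate cover. $\square$

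It remains open whether the factor $(\log\log n)^2$ in Theorem 10 can be removed.

## References

[1] A. Aggarwal, D. Coppersmith, S. Khanna, R. Motwani, and B. Schieber. The angular-metric traveling salesman problem. *SIAM J. Comput.*, 29:697–711, 1999.

[2] E. Amaldi, G. Galbiati, and F. Maffioli. On minimum reload cost paths, tours, and flows. *Networks*, 57:254–260, 2011.

[3] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 8:155–178, 1995.

[4] A. Fischer and F. Fischer. An extended approach for lifting clique tree inequalities. Preprint 2012-13, Fakultät für Mathematik, Technische Universität Chemnitz, 2012.

[5] A. Fischer and C. Helmberg. The symmetric quadratic traveling salesman problem. *Mathematical Programming*, 142:205–254, 2013.

[6] A. Frank. On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41:179–194, 1989.

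[7] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37:66–84, 2000.

[8] Group Steiner tree and directed submodular orienteering. Preprint, arXiv:2612.31745, 2026.

[9] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proc. STOC*, 2003.

[10] B. Jackson. Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *J. Graph Theory*, 12:429–436, 1988.

[11] G. Jäger and P. Molitor. Algorithms and experimental study for the traveling salesman problem of second order. *Lecture Notes in Computer Science*, 5165:211–224, 2008.

[12] V. S. A. Kumar, S. Arya, and H. Ramesh. Hardness of set cover with intersection 1. In *Proc. ICALP*, 2000.

[13] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *Proc. SODA*, 2015.

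[14] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proc. STOC*, 1997.

[15] R. Staněk, P. Greistorfer, K. Ladner, and U. Pferschy. Geometric and LP-based heuristics for the quadratic travelling salesman problem. Preprint, arXiv:1803.03681, 2018.

[16] Tight approximation bounds for group Steiner tree and directed Steiner tree. Preprint, arXiv:2612.22610, 2026.

[17] L. A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, 13:121–134, 1980.

## Appendix

**Proof (of Lemma 8).** Put

$$\sigma=2^{30},\qquad s=9\sigma^2,\qquad m_0=216s,\qquad \rho=\frac{10^5\sigma\Lambda}{mN}.$$

Call a token $(i,j)$ *light* if $q_{iji},q_{jij}\le\rho$. Any other token is *forward* if $q_{iji}\ge q_{jij}$, and *backward* otherwise. At least $mN/6$ tokens have the same type.

**1) At least $mN/6$ tokens are light.** Apply Lemma 4 to the light tokens, grouped by their labels. This gives at least $mN/6-2N\ge mN/8$ walks, each of which joins two light tokens with different labels. At most $\Lambda/\rho\le mN/24$ of them cost more than $\rho$. Every token is an end of at most two walks. So we can greedily select at least $mN/36$ walks of cost at most $\rho$ with pairwise different end tokens.

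A light token $a$ has $d(a,a)\le2\rho$. By Lemma 3b), the ends $a,b$ of a selected walk lie on a closed walk of cost at most $14\rho$. They form a piece with base $a$ and radius $14\rho$. We obtain a $14\rho$-system with $mN/36\le W\le mN$ and cost $O(\Lambda)$.

Apply Lemma 7 with the above $s$, with $h=3$, and with the smallest admissible $r'$ for which $3\gamma\Lambda/r'\le W/s$. Then $r'=O(\Lambda/(mN))$ and $\omega'=O(\Lambda)$. Since $m\ge m_0$, we have $6N\le W/s$, so $W'\le3W/s$ by (6). Finally, $M'\ge W/\sqrt s$. This is $\Omega(mN)$ and at least $\sigma W'$.

**2) At least $mN/6$ tokens are forward.** The *class* of a forward token $(i,j)$ is the number $\kappa=2^e$, $e\in\mathbb Z$, with $\kappa\le q_{iji}<2\kappa$. It exceeds $\rho/2$. Keep the forward tokens whose exponent $e$ lies in a most frequent residue class modulo 9. There are at least $mN/54$ of them, and different kept classes differ by a power of $\Gamma$.

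*Claim. Let $X$ be a walk that starts with a kept token $(u,v)$ of class $\kappa$, and let $q(X)\le\kappa/100$. If $i\ne j$ occur in this order after the first node of $X$, then $q_{iji}>\kappa/5$. Moreover, the nodes of $X$ after the first one are pairwise distinct.*

To see this, consider the walk $uvijivu$ if $i\ne v$, and the walk $uvjvu$ if $i=v$. By Lemma 2 it costs at most $12q(X)+q_{iji}$. It contains $u,v,u$ in this order, so Lemma 2 also gives

$$\kappa\le q_{uvu}\le36q(X)+3q_{iji}.$$

This proves the first assertion. If a node $i$ occurred twice after the first node, let $j$ follow its earlier occurrence. Then $q_{iji}\le3q(X)<\kappa/5$, a contradiction. The claim follows.

Cut each closed walk $E\in\mathcal E$ open into a walk with the same arc occurrences. The *position* $\pi(a)$ of a token $a$ on it is the cost of the initial part that ends with $a$. The *window* of a kept token $a$ of class $\kappa$ consists of the later kept tokens $b$ on the same walk with $\pi(b)\le\pi(a)+\kappa/100$. By the claim, their classes exceed $\kappa/10$ and hence are at least $\kappa$.

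For each class $\kappa$, scan the walk from its beginning. The first unused token of class $\kappa$ becomes a *leader*, and the tokens of class $\kappa$ in its window become its *followers*. Mark the leader and its followers as used, and continue.

Associate with a leader $a$ of class $\kappa$ the interval

$$\big(\pi(a)+\kappa/200,\ \pi(a)+\kappa/100\big].$$

On one walk these intervals are disjoint. Indeed, let $a'$ be another leader, of class $\kappa'\le\kappa$. If $a'$ comes after $a$, it lies outside the window of $a$, so its interval lies to the right. If $a'$ comes before $a$, we may assume $\kappa'<\kappa$, since otherwise we exchange their roles. Then its interval ends before $\pi(a)+\kappa/200$.

As $\kappa\le3q(E)$, the intervals on $E$ lie in $[0,2q(E)]$. Summing over $\mathcal E$ gives

$$\sum_{\text{leaders}}\kappa\le400\Lambda.\tag{12}$$

In particular, there are at most $800\Lambda/\rho=mN/(125\sigma)$ leaders.

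For each leader that has followers we form a piece $P$ whose tokens are these followers. By the claim, their labels are distinct. The closed walk $K_P$ runs from the leader to its last follower and back. Both of these are forward tokens of class $\kappa$, so each of the two U-turns costs less than $2\kappa$. Thus $q(K_P)\le5\kappa$. We take the leader as base and put $r_P=5\kappa$. The piece is rigid by the claim, because $\kappa/5>30\kappa/\Gamma$.

By (12), the radii sum to at most $2000\Lambda$, and so do the costs. All radii exceed $\rho$ and have the form $5\cdot2^e$ with $e$ in the chosen residue class. Let $r$ be the largest number of this form that is at most $\rho$. Then the pieces form an $r$-system with

$$M\ge\frac{mN}{54}-\frac{mN}{125}\ge\frac{mN}{100},\qquad W\le\frac{mN}{125\sigma}\le\frac M\sigma.$$

**3) At least $mN/6$ tokens are backward.** Reverse all walks of $\mathcal E$. The backward tokens become forward tokens that are labelled by their heads. The construction of case 2) applies without change. The labels of the followers of a leader still occupy different places after the first node of $X$, and $K_P$ contains the arc of each follower in both directions. $\square$
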